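# Coalition Formation in Clustered Federated Learning With Random Gradients: A Sharp Threshold for the Grand Coalition

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the clustered federated learning (CFL) scheme of Xu et al., devices move between clusters to improve a weighted sum of the average cosine similarity of their gradients and the cluster size. We ask whether the weight can be used to select a cluster size. We consider $K$ devices with equal data sizes and full participation, whose gradient directions are independent samples from a continuous positive density on a compact manifold of fixed dimension $d\ge3$. We determine an explicit critical weight $\lambda_c$, of order $K^{-2/d}(\log K)^{2/d-1}$, at which the outcome jumps. Below $(1-\varepsilon)\lambda_c$, with high probability, the algorithm only forms clusters of size $O(\log K)$ and leaves almost every device alone, whatever the order of moves. At any fixed multiple $a>1$ of $\lambda_c$, with high probability, the grand coalition is the only individually stable partition, even if the gradients form well separated groups. The jump is caused by a rare concentration of logarithmically many devices, whose cheapest density profile is a Newtonian potential.**

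***Index Terms*—Clustered federated learning, coalition formation, individual stability, sharp threshold, nucleation**

## I. Introduction

Clustered federated learning (CFL) trains one model for each group of compatible devices, and compatibility is commonly measured by the cosine similarity of local gradients [2]. Xu et al. [1] derived from a convergence analysis a cluster utility that rewards both average cosine similarity and cluster size. Their devices start alone and change clusters one at a time until the partition is individually stable [3]. In their experiments, the weight between the two rewards strongly affects the result and is tuned by hand. One would expect it to act as a resolution parameter, producing clusters of any desired size. This paper examines that expectation.

All members of a cluster receive the same utility, so the game has the common ranking property of [4]. The authors of [5] proved that such games have partitions that are simultaneously individually stable, core stable and Pareto optimal. The convergence of individual deviations in several classes of games was studied in [6]. For federated learning, the existence and efficiency of stable partitions were analyzed under other utilities in [7], [8]. These results do not describe the partition reached on a typical large instance. Closest to this question, Bullinger and Kraiczy [9] showed that games with independent uniform additive valuations typically admit an individually stable partition into coalitions of logarithmic size. To our knowledge, no sharp threshold was known for the outcome of individually stable dynamics in a random geometric game.

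The mechanism that we find is nucleation, which is familiar from bootstrap percolation [10]–[12] and jigsaw percolation [13]. From that literature we take the plan of locating a threshold by counting rare critical droplets. However, those processes are monotone. Here clusters compete for devices, lose members, and cannot expel distant members. The existence of a droplet therefore does not by itself imply that it grows.

Our contributions concern the random model of Section II and are as follows.

- We determine the critical weight, including its leading constant. Below it, all clusters remain logarithmic under every order of moves. A rearrangement argument shows that losing members or drifting in space does not help a cluster to grow.
- At every fixed multiple $a>1$ of the critical weight, we prove that the grand coalition is the unique individually stable partition. This covers all stable partitions, including those that the algorithm cannot reach.
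- To handle competition between clusters, we prove a local instability lemma based on Newton's theorem, and a multiscale bound on the number of devices that a few stable clusters can keep in place.

Section II describes the model, and Section III states the results. Section IV gives a numerical example and discusses their scope. Section V concludes, and the proofs are in the Appendix.

## II. System Model

### A. Utility Model

There are $K$ devices. Device $k$ has a unit vector $g_k$, the direction of its local gradient at the initial model.

**Assumption 1.** *Every device has $D$ samples and participates in training with probability one.*

This is the model of [1] when bandwidth and latency are not binding. The utility [1, (13)–(16)] of each member of a cluster $T$ is then

$$\frac{\rho}{|T|^2}\sum_{k,k'\in T}\langle g_k,g_{k'}\rangle+(1-\rho)D|T|,\qquad 0<\rho<1. \tag{1}$$

Define the *size weight* $\lambda=(1-\rho)D/\rho$, and identify device $k$ with the point $x_k=g_k/\sqrt\lambda$. Let $\mu_T$ be the mean of the points in $T$, and let $V_T=|T|^{-1}\sum_{x\in T}|x-\mu_T|^2$. The average cosine similarity equals $1-\lambda V_T$. Hence (1) is an increasing affine function of

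$$U(T)=|T|-1-V_T. \tag{2}$$

A device that is alone has $U=0$. We call $T$ *viable* if $U(T)\ge0$. Every member of a viable set lies within distance $|T|$ of its mean.

### B. Coalition Formation Model

**Definition 1.** *(Admissible Deviation) A device $x\in S$ may move to another cluster $T$ if $U(T\cup\{x\})>\max\{U(S),U(T)\}$. It may leave to be alone if $U(S)<0$.*

**Definition 2.** *(Individual Stability) A partition is stable if it has no admissible deviation.*

**Definition 3.** *(Run) A run is a sequence of admissible deviations from the partition into singletons, in which the mover's new cluster is always viable.*

Definition 1 follows the text of [1], where inequality (26) is printed in the reverse direction. Algorithm 3 of [1] lets the mover choose its best option, including being alone, so its loop performs a run. Each deviation lexicographically increases the decreasingly sorted list of utilities [5]. Thus deviations cannot continue forever.

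### C. Gradient Model

**Assumption 2.** *The $g_k$ are independent with a continuous, strictly positive density $p$ on a compact smooth $d$-dimensional submanifold $\mathcal M$ of a unit sphere. The manifold has no boundary and need not be connected. The dimension satisfies $d\ge3$, and $\mathcal M$ and $p$ do not depend on $K$.*

Different components of $\mathcal M$ may represent different learning tasks. We write $p_{\max}=\max p$, and $\omega_d$ for the volume of the unit ball in $\mathbb R^d$. "With high probability" (w.h.p.) means with probability tending to one as $K\to\infty$.

### D. Problem Formulation

The mean gradient of $T$ is within $2(K-|T|)/K$ of the overall mean. Hence its average cosine similarity exceeds that of the grand coalition by at most $4(K-|T|)/K$. For $\lambda>4/K$, the grand coalition is therefore the best cluster for every device. We ask at which weight individual deviations actually find it, and which cluster sizes occur on the way.

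## III. Threshold Analysis

Define

$$\lambda_c=\big(d\,\omega_d\,p_{\max}K\big)^{-2/d}\left(\frac{(d-2)^2}{4d\log K}\right)^{1-2/d}. \tag{3}$$

### A. Below the Threshold

**Theorem 1.** *Under Assumptions 1 and 2, fix $\varepsilon\in(0,1)$. W.h.p., the following hold simultaneously for all $\lambda\le(1-\varepsilon)\lambda_c$ and all runs. Every cluster ever formed has at most*

$$(1+\varepsilon)\frac{2d}{(d-2)^2}\log K$$

*members, and only $o(K)$ devices ever share a cluster.*

*Proof:* The proof is given in Appendix B.

Since $K\lambda_c\to\infty$, there is a wide range of weights in which every device prefers the grand coalition but almost all remain alone.

### B. Above the Threshold

**Theorem 2.** *Under Assumptions 1 and 2, fix $a>1$. W.h.p.:*

*1) For $\lambda=a\lambda_c$, the grand coalition is the only stable partition. In particular, every run that is continued to stability ends there.*

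*2) For every $\lambda\ge a\lambda_c$, some run ends at the grand coalition.*

*Proof:* The proof is given in Appendices C–E.

Consequently, the infimum of the weights at which the grand coalition is reachable, divided by $\lambda_c$, tends to one in probability.

### C. The Acceptance Ball

Fix a small $\delta\in(0,1/100)$. For a viable set $T$ of size $n$, define

$$R_T^2=V_T+(1-\delta)n,\qquad B_T=B(\mu_T,R_T). \tag{4}$$

Balls are closed balls of the ambient space. Note that $n/2\le R_T^2\le2n$.

**Lemma 1.** *If $x\in B_T\setminus T$, then $U(T\cup\{x\})\ge U(T)+\delta$. Hence, if $T$ is a cluster of a stable partition, every such device $x$ belongs to a cluster of utility at least $U(T)+\delta$. Moreover, $B(z_T,\sqrt n/3)\subset B_T$ for some $z_T\in T$.*

*Proof:* Updating the variance gives

$$U(T\cup\{x\})-U(T)=1+\frac{V_T}{n+1}-\frac{n|x-\mu_T|^2}{(n+1)^2}\ge\frac{n+1+V_T-R_T^2}{n+1}\ge\delta .$$

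Some member $z_T$ is within $\sqrt{V_T}$ of $\mu_T$, and $R_T-\sqrt{V_T}\ge(\sqrt{2-\delta}-1)\sqrt n\ge\sqrt n/3$. ∎

The lemma suggests the origin of (3). A cluster of size $n$ accepts devices within a radius of order $\sqrt n$, and such a ball typically contains a number of devices proportional to $n^{d/2}$. For $d>2$, growth thus sustains itself beyond a critical size. To reach that size, a cluster needs about $r^2/2$ devices within each smaller radius $r$. This corresponds to the density $|x|^{2-d}/(d\omega_d)$, and $\lambda_c$ is the weight at which such a fluctuation first appears somewhere.

## IV. Numerical Example and Scope

For uniform gradients on the three-dimensional sphere, $\lambda_c=(2K/\pi)^{-2/3}(12\log K)^{-1/3}$. Table I evaluates these asymptotic formulas. It does not report simulations.

**TABLE I: Uniform gradients with $d=3$**

| $K$ | $4/K$ | $\lambda_c$ | Size bound $6\log K$ |
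|---|---|---|---|
| $10^4$ | $4\times10^{-4}$ | $6.1\times10^{-4}$ | 55 |
| $10^6$ | $4\times10^{-6}$ | $2.5\times10^{-5}$ | 83 |
| $10^8$ | $4\times10^{-8}$ | $1.0\times10^{-6}$ | 111 |

Theorem 1 extends to limited wireless resources. Suppose each device participates with probability $p_0>0$ when alone and at most $p_0$ otherwise. Any cluster preferred to being alone is then viable for $\lambda=(1-\rho)Dp_0/\rho$, and the proof uses nothing else.

Theorem 2 requires full participation. We prove uniqueness only when $\lambda/\lambda_c$ is a fixed constant greater than one. We make no claim at $\lambda=\lambda_c$ or for dimensions that grow with $K$.

## V. Conclusion

For random gradients of fixed intrinsic dimension at least three and full participation, the weight between similarity and size does not act as a resolution parameter near its critical value. Crossing that value changes the outcome from almost complete isolation to a single cluster, under every order of moves. The critical value depends on the gradient distribution only through its dimension and maximal density. In particular, separation between tasks does not stop the merger.

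## Appendix

### A. Preliminaries

Let $\lambda=a\lambda_c$ with $a>0$ fixed, and let $K$ be large. Put

$$\ell=\log K,\quad q=\frac d2-1,\quad I=\frac{q^2}{q+1}=\frac{(d-2)^2}{2d},\quad \kappa=Kp_{\max}\lambda^{d/2},\quad N=\frac{a^{-d/(d-2)}\ell}{I}.$$

By (3), $d\omega_d\kappa(2N)^q=1$, so $\kappa\asymp\ell^{-q}$. In $\mathbb R^d$, the substitution $u=|x-z|^2/(2N)$ turns $\kappa\,dx$ into $Nu^q\,du$. Positive constants $c,C$ may change between lines. "Polylog" means at most $\ell^C$. We write $m_0=C_1\log\ell$, with $C_1$ sufficiently large.

*Poisson model.* We replace the $K$ points by a Poisson process with mean $K$ and law $\mathbb P$. Its intensity $\Lambda$ on $\mathcal M_\lambda=\lambda^{-1/2}\mathcal M$ has density between $c\kappa$ and $\kappa$. Call an event *likely* if it fails with probability $O(1/K)$.

The process has exactly $K$ points with probability of order $K^{-1/2}$, and at least $K$ points with probability at least $1/3$. Hence likely events hold w.h.p. in the original model, and increasing events of probability $o(1)$ also have probability $o(1)$ there. We use Chernoff bounds, the Mecke formula, and the identity $\mathbb E\prod_x(1+h(x))=\exp\int h\,d\Lambda$ for $h\ge0$ [14].

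*Geometry.* A ball centered on $\mathcal M_\lambda$ of radius $r\le2/\sqrt\lambda$ has mass of order $\kappa r^d$. Since $\lambda^{-1/2}=K^{1/d+o(1)}$, the manifold is almost flat within distance $K^{1/(3d)}$ of any of its points. On that scale, projection to the tangent space moves points by $o(1)$ and makes the density of $\Lambda$ constant up to a factor $1+o(1)$, uniformly. We compute local integrals in the tangent space.

Fix a maximal $1$-separated net $\Gamma\subset\mathcal M_\lambda$. It has $K\cdot\text{polylog}$ points, and $O(r^d)$ of them lie in any ball of radius $r\ge1$. The mean of a viable set of polylog size is within $o(1)$ of $\mathcal M_\lambda$, and hence within $2$ of $\Gamma$. By a union bound over $\Gamma$, it is likely that

$$\text{every ball of radius } r\ge1 \text{ contains at most } \ell^2r^d \text{ points.} \tag{5}$$

**Lemma 2.** *Suppose each net point is "bad" with probability at most $K^{-\sigma}$, for a fixed $\sigma>0$, as determined by the process within polylog distance. It is likely that every ball of radius $K^{\sigma/(2d)}$ contains only polylog many bad net points.*

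*Proof:* Fix an integer $k>6/\sigma$. A ball of radius $3K^{\sigma/(2d)}$ contains $k$ bad net points with disjoint determining regions with probability at most $(CK^{-\sigma/2})^k$. Take a union bound over centers in $\Gamma$. Every bad point is within polylog distance of a maximal family with disjoint regions, which has fewer than $k$ members. ∎

### B. Proof of Theorem 1

Choose $a\in[1-\varepsilon,1)$ with $a^{-d/(d-2)}\le1+\varepsilon$. A set that is viable at a smaller weight is viable at $a\lambda_c$. We only use that a cluster is viable just after each arrival, so it suffices to work at $\lambda=a\lambda_c$.

*1) One size.* For $z\in\Gamma$ and $n\le\lceil N\rceil$, let $\mathcal A(z,n)$ be the event that some viable set of size $n$ has its mean within $2$ of $z$. Such a set satisfies $\sum|x-z|^2\le n(n+3)$. Thus, summing over all points,

$$\sum_x\left(1-\frac{|x-z|^2}{2n}\right)_+\ge\frac{n-3}2 .$$

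The expectation of this sum is at most $(1+o(1))\,n(n/N)^q/((q+1)(q+2))\le0.3n$. Therefore

$$\mathbb P(\mathcal A(z,n))\le Ce^{-cn}. \tag{6}$$

*2) Several sizes.* For a positive measure $\alpha$ on $(0,1]$, define

$$\varphi(u)=\int(t-u)_+\,\alpha(dt),\qquad J(\alpha)=\int\frac{t^2}2\,\alpha(dt)-\int_0^1(e^{\varphi(u)}-1)u^q\,du .$$

Take the measure with density $qt^{-2}$ and an additional atom of mass $q$ at $1$. It gives $\varphi(u)=q\log(1/u)$ on $(0,1]$ and $J=q-q/(q+1)=I$. Truncate it near zero and then discretize it. Since $IN=a^{-d/(d-2)}\ell$ and $a<1$, we obtain a fixed measure $\alpha$ with atoms $\alpha_i$ at $0<t_1<\dots<t_k=1$ and

$$J(\alpha)N\ge(1+\tau)\ell\quad\text{for some fixed }\tau>0 .$$

Let $n_i=\lceil t_iN\rceil$. For arbitrary $z_1,\dots,z_k\in\Gamma$, put $\varphi_i(x)=\alpha_i\big(t_i-|x-z_i|^2/(2N)\big)_+$. On $\mathcal A(z_i,n_i)$ we have $\sum_x\varphi_i(x)\ge\alpha_iNt_i^2/2-O(1)$.

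Each $h_i=e^{\varphi_i}-1$ is a positive mixture of indicators of balls centered at $z_i$. Expanding $\prod_i(1+h_i)-1$ gives a positive mixture of indicators of intersections of balls. An intersection has mass at most $(1+o(1))\kappa\omega_d\min_i r_i^d$, which is the value for concentric balls in $\mathbb R^d$. Hence

$$\int\big(e^{\sum_i\varphi_i}-1\big)d\Lambda\le(1+o(1))N\int_0^1(e^{\varphi(u)}-1)u^q\,du .$$

The exponential Markov inequality gives

$$\mathbb P\Big(\bigcap_i\mathcal A(z_i,n_i)\Big)\le K^{-1-\tau+o(1)}. \tag{7}$$

There are $K^{1+o(1)}$ tuples $(z_i)$ of polylog diameter. W.h.p., none of them satisfies the event in (7).

*3) Following a cluster.* Call $z$ bad if $\mathcal A(z,n)$ holds for some $n\in[n_1,n_k]$. By (6), Lemma 2 applies.

Suppose a cluster reaches size $n_k$. Follow it up to the first such time, starting from its last increase from $n_1-1$ to $n_1$. The sets seen just after arrivals are viable, have sizes in $[n_1,n_k]$, and include every size $n_i$. Consecutive sets intersect, so their means are within $2n_k$.

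Rounding these means to $\Gamma$ gives a path of bad points with steps at most $2n_k+4$. By Lemma 2, the path has polylog diameter, since otherwise it would visit too many bad points in one ball. This yields a tuple excluded in Step 2. Thus all clusters have fewer than $N$ members.

*4) Isolated devices.* A device that ever shares a cluster belongs to a viable set of size in $[2,N]$. If this size is at most $m_0$, another device lies within $2m_0$ of it. The expected number of such devices is $O(K\kappa m_0^d)=o(K)$.

For larger sizes, (6) bounds the expected number of pairs $(z,n)$ for which $\mathcal A(z,n)$ holds by $K\cdot\text{polylog}\cdot e^{-cm_0}$. By (5), each pair accounts for polylog many devices. The total is $o(K)$ w.h.p. when $C_1$ is large.

All the excluded events are increasing, so the conclusions transfer to $K$ points. ∎

### C. Local Estimates

From now on $a>1$. Fix $\eta\in(0,1/10]$ with $1+\eta<a$, and let $m=\lceil\sqrt\ell\,\rceil$.

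A *site* is a net point $o$ within $\lambda^{-1/2}/\ell$ of a maximizer of the density of $\Lambda$. Near a site, this density is $(1-o(1))\kappa$. Put

$$O=B(o,1/4),\qquad f_1(x)=\frac{1+\eta}{d\omega_d}|x-o|^{2-d}.$$

Under the *planted law* $\mathbb Q_o$, the ball $O$ contains exactly $m$ points, called *seeds*, drawn independently from the normalized restriction of $\Lambda$. The other points are *ordinary*. They form an independent Poisson process outside $O$, with intensity $\Lambda'=\max\{1,f_1/\kappa\}\Lambda$.

We treat two settings together. The *planted setting* is the neighborhood of radius $K^{1/(4d)}$ of $o$ under $\mathbb Q_o$. In the *unplanted setting*, under $\mathbb P$, all points are ordinary, $\Lambda'=\Lambda$ and $f_1=0$.

In both settings we may compute with the density $f_1+f_2$ on $\mathbb R^d$. Here $f_2=(\kappa-f_1)_+$ in the planted setting, and $f_2$ is a constant in $[c\kappa,\kappa]$ otherwise. A set of volume $v$ has mass $O(v^{2/d}+\kappa v)$. Hence flattening the manifold and removing $O$ cause errors $o(Z(r))$ on balls of radius $r\to\infty$, where

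$$Z(r)=r^2+\kappa r^d .$$

For a ball $B(\mu,R)$, write $s(x)=|x-\mu|^2/R^2$, $\nu=R^2/2$ and $b=|o-\mu|/R$. Set $b=\infty$ in the unplanted setting. We need two classical facts [15, Ch. 9].

- By Newton's theorem, the mean of $|x-o|^{2-d}$ on the sphere of radius $t$ about $\mu$ is $\max\{t,|o-\mu|\}^{2-d}$. Thus $f_1$ induces on $s\in[0,1]$ the measure
$$(1+\eta)\nu\,w(s)\,ds,\qquad w(s)=\min\{1,(s/b^2)^q\}. \tag{8}$$
- The function $f_2$ is subharmonic: in the planted setting it vanishes near $o$ and is elsewhere a maximum of two harmonic functions. Its spherical means therefore increase with the radius, which gives
$$\int_{B(\mu,R)}s f_2\ge\frac d{d+2}\int_{B(\mu,R)}f_2\ge\frac35\int_{B(\mu,R)}f_2. \tag{9}$$

A viable set with at least two points is *minor* if $|T|<N/100$ and, in the planted setting, $O\not\subset B_T$. Otherwise it is *major*. Singletons are neither.

A *test ball* is $G=B(z,r)$ with $z\in\Gamma$ and an integer $r\in[\sqrt m/2,\ell^4]$. It is *regular* if:

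- **(R1)** The number of ordinary points in every ball $B\subset G$ is within $\delta Z(r)$ of $\Lambda'(B)$.
- **(R2)** Every disjoint family of minor sets covers at most $\delta Z(r)$ points of $G$.

Regularity is determined by the points within polylog distance of $z$.

**Lemma 3.** *For each fixed $\delta$, in either setting, a test ball is irregular with probability at most $e^{-cr^2}$.*

*Proof:* Write $Z=Z(r)$. By scaling, there is a family of $O_\delta(1)$ balls such that every $B\subset G$ lies between two of them whose masses differ by at most $\delta Z/2$. Each has mass $O(Z)$, so Chernoff bounds prove (R1). For (R2) we treat two ranges of sizes.

*Sizes at most $m_0$.* A set consisting only of seeds has $O\subset B_T$ and is not minor. Hence a minor set in this range that meets $G$ contains a *witness* of one of two kinds:

- an ordinary point within $2m_0+1$ of $o$;
- two ordinary points within $2m_0$ of each other, one of them in $G$.

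The $\Lambda'$-mass of $B(x,2m_0)$ is at most $Cm_0^d(\kappa+1/|x-o|)$. The expected number of witnesses is therefore at most

$$Cm_0^2+Cm_0^dZ(\kappa+1/r)\le Z\ell^{-1/5}.$$

Let $k=\lceil\delta Z/(2m_0)\rceil$. By the Mecke formula, $k$ disjoint witnesses exist with probability at most $(Z\ell^{-1/5})^k/k!\le\ell^{-k/6}\le e^{-cZ}$. Otherwise, sets in this range cover at most $\delta Z/2$ points of $G$.

*Sizes above $m_0$.* For a minor set $T$ of size $n>m_0$, choose $z'\in\Gamma$ within $2$ of $\mu_T$. Put $r'=\lceil R_T\rceil$ and $\psi(x)=(1-|x-z'|^2/r'^2)_+$. By (4),

$$\sum_{x\in T}\psi(x)\ge(1-\delta)\frac{n^2}{R_T^2}-8\ge\frac{1-\delta}4R_T^2-8 .$$

Since $O\not\subset B_T$, each seed contributes $O(1/r')$. Hence the ordinary points of $T$ contribute at least $0.24r'^2$.

On the other hand, $|o-z'|\ge r'-O(1)$ and $r'^2\le(1+o(1))N/50$. Using (8) and $f_2\le\kappa$,

$$\int\psi\,d\Lambda'\le\left(\frac{1.1}2\cdot\frac4{15}+\frac1{30}+o(1)\right)r'^2\le0.2r'^2 .$$

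For disjoint sets $T_i$ with associated functions $\psi_i$, and products over ordinary points,

$$\prod_i\prod_{x\in T_i}e^{\psi_i(x)/10}\le\prod_x\Big(1+\sum_i\big(e^{\psi_i(x)/10}-1\big)\Big).$$

The right side has expectation at most $\exp\big(0.2(e^{1/10}-1)\sum_ir_i'^2\big)$. Thus a given multiset of balls $(z_i',r_i')$ arises from disjoint minor sets with probability at most $\exp(-0.002\sum_ir_i'^2)$.

If these sets cover $\delta Z/2$ points of $G$, then $\sum_ir_i'^2\ge\delta Z/4$. There are polylog many candidate balls, each with $r'^2\ge m_0/2$. Summing over multisets bounds the probability by

$$e^{-\delta Z/4000}\prod_{(z',r')}\big(1-e^{-r'^2/1000}\big)^{-1}\le2e^{-\delta Z/4000}$$

when $C_1$ is large. ∎

For viable $T$ with $m/2\le|T|<\ell^7$, let $G_T\supset B_T$ be the test ball of radius $\lceil R_T\rceil+2$ about a net point nearest to $\mu_T$.

**Lemma 4.** *Let $\delta$ be sufficiently small. If $G_T$ has radius $r$ and satisfies (R1), then $B_T\setminus T$ contains more than $\delta Z(r)$ points. Consequently, if $G_T$ is regular and $T$ is a cluster of a stable partition, then $B_T\setminus T$ meets a major cluster.*

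*Proof:* All constants in this proof are independent of $\delta$. Use $s,\nu,b$ for the ball $B_T$. Put $Z=Z(r)$, $\beta=\min\{b^2,1/2\}$ and $y=|T|/\nu\in[1,4]$. By (4),

$$\sum_{x\in T}(s(x)-\beta)=\nu\Big((1-\beta)y-(1-\delta)\frac{y^2}2\Big)\le\nu\Big(\frac12-\beta\Big)+8\delta\nu .$$

Suppose that $B_T\setminus T$ has at most $\delta Z$ points. Members of $T$ outside $B_T$ contribute positive terms to the sum, and each seed contributes at least $-O(1/R_T)$. Remove these terms and add the missing ordinary points of $B_T$.

The resulting sum equals $(1-\beta)F(1)-\int_0^1F(t)\,dt$, where $F(t)$ counts ordinary points with $s\le t$. Therefore (R1) gives

$$\int_{B_T}(s-\beta)(f_1+f_2)\le\nu\Big(\frac12-\beta\Big)+O(\delta Z). \tag{10}$$

Let $M_1,M_2$ be the masses of $f_1,f_2$ on $B_T$, and let $M=M_1+M_2$. Then $M_1\le(1+\eta)\nu$ and $Z\le C(\nu+M)$. By (9), $f_2$ contributes at least $M_2/10$ to the left side of (10).

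*Case $b^2\le1/2$.* Here $\beta=b^2$ and

$$\int_0^1(s-\beta)w(s)\,ds=\frac12-\beta+c_q\beta^2,\qquad c_q=\int_0^1(1-t)(1-t^q)\,dt>0 .$$

The left side of (10) exceeds $\nu(1/2-\beta)$ by at least

$$\nu\big[\eta(1/2-\beta)+c_q\beta^2\big]+M_2/10\ge cZ .$$

This is impossible for small $\delta$.

*Case $b^2>1/2$.* Here $\beta=1/2$. On $[0,1/2]$ we have $w(s)=(2s)^qw(1/2)$, and on $[1/2,1]$ we have $w(1/2)\le w(s)\le2^qw(1/2)$. Hence $\int(s-1/2)w\ge c\int w$, and the left side of (10) is at least $cM$. It follows that $M=O(\delta\nu)$ and $Z=O(\nu)$.

If $b\le2$, then (8) gives $M_1\ge c\nu$, a contradiction. If $b>2$, then $B_T$ contains no seed. Since $V_T/R_T^2<2/3$, Markov's inequality places at least $|T|/3\ge\nu/3$ points of $T$ in $B_T$. This contradicts (R1).

For the last assertion, (R2) shows that some point of $B_T\setminus T$ is in no minor cluster. By Lemma 1, its cluster has positive utility and is not a singleton. ∎

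### D. A Multiscale Bound

A cluster may be stable only because better clusters hold the devices that it would accept. The next lemma limits the size of such a hierarchy. A *sink* is a vertex with no outgoing edge.

**Lemma 5.** *Consider a finite directed graph whose vertices are points with levels $h(x)\in\{0,\dots,H-1\}$ and sizes $n(x)\ge1$, where $H=O(\ell)$. Suppose a polylog number $P\ge2H$ satisfies the following.*

*(i) Every ball of radius $r\ge1$ contains at most $Pr^d$ vertices.*

*(ii) Every edge $x\to y$ has $h(y)>h(x)$ and $|x-y|\le2n(x)$.*

*(iii) For $t\ge1$, every set $Y$ of non-sinks on one level, all of size at least $t$, has at least $\sqrt t\,|Y|/P$ out-neighbors.*

*Call a pair $S\subset X$ of vertex sets closed if every vertex of $X\setminus S$ is a non-sink with all its out-neighbors in $X$. Then every closed pair satisfies $|X|\le K^{o(1)}|S|$.*

*Proof:* Write $\|X\|_\gamma=\sum_{x\in X}e^{\gamma h(x)}$. Say that $(A,\gamma)$ is *valid* if $\|X\|_\gamma\le A\|S\|_\gamma$ for all closed pairs.

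Applying (iii) on each level, every $Y\subset X\setminus S$ with sizes at least $t$ satisfies

$$\|Y\|_\gamma\le PHt^{-1/2}e^{-\gamma}\|X\|_\gamma\qquad(\gamma\ge0). \tag{11}$$

Taking $t=1$ and $Y=X\setminus S$ shows that $(2,2\log P)$ is valid.

Let $\theta=1-1/(4d)$. We claim that if $(A,\gamma)$ is valid with $A\ge1$, then so is $(4A^2P^6,\theta\gamma)$. Given a closed pair, put

$$t=(2AP^4)^4,\quad W=P(Pt)^d,\quad Y=\{x\in X\setminus S:n(x)\ge t\},\quad S'=S\cup Y .$$

Fix a level $j$, and let $X_j$ be the part of $X$ on that level. Call $v\in S'$ *high* if $e^{\gamma(h(v)-j)}\ge W$. From each $x\in X_j$, follow all directed paths until they first meet $S'$. By (ii), each path ends within distance $2tH\le Pt$ of $x$. By (i), at most $W$ starting points lead to any one high vertex.

Take the starting points that lead to no high vertex. The union of their paths, together with the set of endpoints, forms a closed pair with no high endpoint. Applying the validity of $(A,\gamma)$ to this pair gives, in total,

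$$|X_j|\le A\sum_{v\in S'}\min\{W,e^{\gamma(h(v)-j)}\}\le AW^{1-\theta}e^{-\theta\gamma j}\|S'\|_{\theta\gamma}.$$

Now $W^{1-\theta}\le Pt^{1/4}$. Summing over $j$ and using (11),

$$\|X\|_{\theta\gamma}\le AP^2t^{1/4}\big(\|S\|_{\theta\gamma}+P^2t^{-1/2}\|X\|_{\theta\gamma}\big)=2A^2P^6\|S\|_{\theta\gamma}+\tfrac12\|X\|_{\theta\gamma}.$$

This proves the claim.

Apply the claim $k=\lfloor\frac12\log_2\ell\rfloor$ times. The resulting valid pair has $\log A=O(2^k\log P)=o(\ell)$ and $\gamma H=O(\theta^k\ell\log P)=o(\ell)$. Hence $|X|\le Ae^{\gamma H}|S|=K^{o(1)}|S|$. ∎

### E. Proof of Theorem 2

Fix $\delta$ small. Later we choose $\zeta\in(0,1/(5d))$ small, and we put $L=K^{\zeta/2}$. We assume (5) and the likely events introduced below, none of which depends on a partition. Suppose that some stable partition is not the grand coalition. All its clusters are viable. Steps 1–3 use the unplanted setting.

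*1) All utilities are logarithmic.* For a large constant $C_0$, it is likely that every ball centered on $\mathcal M_\lambda$ with $C_0\ell/9\le r^2\le4/\lambda$ contains more than $9r^2$ points. Indeed, its mass is at least $cr^2(r^2/\ell)^q$, and we may take a union bound over net centers and integer radii.

Apply this to $B(z_T,\sqrt{|T|}/3)$, which covers all of $\mathcal M_\lambda$ if $|T|>36/\lambda$. We obtain

$$T\text{ viable},\ |T|\ge C_0\ell,\ T\text{ not the grand coalition}\ \Longrightarrow\ B_T\setminus T\text{ contains a device}. \tag{12}$$

By Lemma 1, a cluster of maximal utility has no device in $B_T\setminus T$. It therefore has fewer than $C_0\ell$ members, so all utilities are below $C_0\ell$. Since $V_T\le1/\lambda$, all cluster sizes are at most $2/\lambda$.

*2) The graph of major clusters.* The vertices are the devices in major clusters. For a vertex $x$ in cluster $T$, put $n(x)=|T|$ and $h(x)=\lfloor U(T)/\delta\rfloor$. Draw an edge from $x$ to every vertex in $B_T\setminus T$. There are $H=\lceil C_0\ell/\delta\rceil$ levels. Conditions (i) and (ii) of Lemma 5 follow from (5) and Lemma 1.

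By Lemma 3, it is likely that all test balls of radius $\lceil\ell\rceil$ are regular. Such a ball has mass at least $cZ(\lceil\ell\rceil)$. For small $\delta$, it thus contains a point outside the minor clusters.

If $n=|T|\ge\ell^7$, we can pack $c(\sqrt n/\ell)^d$ disjoint such balls into $B(z_T,\sqrt n/6)$. This number is much larger than $n$. By Lemma 1,

$$B(z_T,\sqrt n/6)\text{ contains at least }c(\sqrt n/\ell)^d\ge cn^{3/2}/\ell^3\text{ vertices of }B_T\setminus T. \tag{13}$$

If $T$ and $T'$ are distinct clusters on the same level, Lemma 1 gives $z_{T'}\notin B_T$ and $z_T\notin B_{T'}$. Their balls in (13) are therefore disjoint. This proves (iii) when at least half of $Y$ has size at least $\ell^7$. Otherwise $t<\ell^7$, and half of $Y$ has an out-neighbor within distance $2\ell^7$. Then (iii) follows from (5).

Call a net point bad if it is the center of an irregular test ball with $r^2\ge N/200$. Lemmas 2 and 3 apply. By (13) and Lemma 4, every sink has size below $\ell^7$ and lies within polylog distance of a bad net point. For small $\zeta$, it is thus likely that every ball of radius $K^\zeta$ contains only polylog many sinks.

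*3) All clusters have fewer than $L$ members.* Otherwise, let $T$ have maximal utility among clusters of size at least $L$, and put $n=|T|$. Cover the part of $\mathcal M_\lambda$ in the ball (13) by $O((n/L)^{d/2})$ balls of radius $\sqrt L$. One of them contains at least $cL^{d/2}/\ell^d\ge L$ vertices of $B_T\setminus T$.

Let $X$ consist of these vertices and all vertices reachable from them. Their clusters have higher utility than $T$, and hence size below $L$. So $X$ lies in a ball of radius $\sqrt L+2LH<K^\zeta$, and its set $S$ of sinks has polylog size. Lemma 5 gives $L\le|X|\le K^{o(1)}$, a contradiction.

*4) A nucleus exists.* For a site $o$, let $E_o$ be the following event, with regularity understood in the planted sense. The ball $O$ contains exactly $m$ points, and every test ball centered within $K^\zeta$ of $o$ that contains $O$ or has $r^2\ge N/200$ is regular. By Lemma 3, for small $\zeta$,

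$$1-\mathbb Q_o(E_o)\le\text{polylog}\cdot e^{-cm}+K^{d\zeta+o(1)}e^{-cN}=o(1).$$

We next compute the relative entropy of $\mathbb Q_o$ with respect to $\mathbb P$. The seeds contribute $O(m\log\ell)=o(\ell)$. With $\chi=\max\{1,f_1/\kappa\}$, the ordinary points contribute at most

$$\int(\chi\log\chi-\chi+1)\,d\Lambda=(1+o(1))(1+\eta)^{d/(d-2)}N\int_0^1\Big(q\log\frac1v-1+v^q\Big)dv .$$

The last integral equals $I$. The relative entropy $\mathrm{KL}$ is therefore at most $\big(((1+\eta)/a)^{d/(d-2)}+o(1)\big)\ell$.

The standard inequality $\mathbb Q_o(E_o)\log(1/\mathbb P(E_o))\le\mathrm{KL}+\log2$ now gives $\mathbb P(E_o)\ge K^{-1+\tau}$, with $\tau>0$ independent of $\zeta$. There are $K^{1-d\zeta-o(1)}$ sites whose neighborhoods of radius $2K^\zeta$ are disjoint, and their events are independent. Choosing $d\zeta<\tau/2$, it is likely that some $E_o$ holds.

*5) The nucleus contradicts stability.* Fix such a site and use the planted definitions. Apply (R2) to $B(o,\lceil\sqrt m\rceil)$. It shows that minor clusters contain at most $2\delta m$ seeds. At most one seed is alone, since two such seeds would merge. Hence some major cluster contains a seed.

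Let $T$ be a major cluster whose mean is within $K^\zeta/2$ of $o$. We claim that $B_T\setminus T$ meets another major cluster.

- If $|T|<m/2$, then $O\subset B_T$. Some seed lies neither in $T$ nor in a minor cluster. By Lemma 1, it is not alone.
- If $m/2\le|T|<\ell^7$, then $G_T$ contains $O$ or has $r^2\ge N/200$. It is regular, so Lemma 4 applies.
- If $|T|\ge\ell^7$, use (13). A cluster that is major in the unplanted sense is also major in the planted sense.

Start from a major cluster containing a seed, and apply the claim $H$ times. By Step 3, each application moves the mean by at most $2L$, so we stay within $K^\zeta/2$ of $o$. By Lemma 1, each application raises the utility by at least $\delta$. The final utility is at least $C_0\ell$, contradicting Step 1.

The grand coalition is itself stable because $K-1\ge1/\lambda$. This proves part 1).

*6) A run reaching the grand coalition.* Keep all devices alone except for one growing cluster $T$. First add the seeds one at a time; each lies in the current ball $B_T$. Once $T$ contains all seeds, (R2) shows that it is not minor.

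While $|T|<C_0\ell$, the ball $G_T$ is therefore regular, and Lemma 4 supplies a device in $B_T\setminus T$. From then on, (12) supplies one. By Lemma 1, each addition is admissible, and the run ends at the grand coalition.

In the original coordinates, each addition raises the variance of the gradients by less than $a\lambda_c$. The same sequence is thus a run for every $\lambda\ge a\lambda_c$, which proves part 2). ∎
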